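\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{A Short Analysis of the Stochastic One-Sided Full-Information Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of the One-Sided Full-Information Bandit}
\institute{}
\maketitle

\begin{abstract}
In the one-sided full-information bandit with $K$ arms, a play of arm $i$ reveals the rewards of arms $i,\dots,K$. Zhao and Chen proved that, over $T$ stochastic rounds, an elimination algorithm has regret $O(\sqrt{T\log(KT)})$ and also satisfies an explicit distribution dependent bound. We give a short proof of both bounds, for the same algorithm and with no loss in any constant. A single one-sided inequality, comparing each arm with the best arm, gives every suboptimal arm a deadline after which it is not played. The distribution dependent bound is then, term by term, the area under a staircase. The only outside result used is Hoeffding's inequality. We also derive the accompanying $\Omega(\sqrt{T\log K})$ lower bound from one second moment computation.
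\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a player repeatedly picks one of $K$ arms with unknown reward distributions. Her \emph{regret} is the expected reward that she loses by not picking the best arm every time. Ordinarily she sees only the reward of the arm she picks, so each arm has to be explored separately.

In the \emph{one-sided full-information bandit} she also sees the rewards of all arms with a larger index (Section~\ref{sec-model}). Reserve prices in a second-price auction are the standard example: the bids that clear one reserve price determine the revenue of every higher one.

Zhao and Chen~\cite{ZC19} proposed the algorithm ELIM for this problem. Their main result is a pair of regret bounds for it, one distribution independent and one distribution dependent. Their proof first relates two families of good events, one for the samples and one for the state of the algorithm. For the second bound it then passes to an integer program over the numbers of plays. It sorts the gaps by adjacent exchanges, checks case by case that no exchange lowers the optimum, and bounds the sorted program by summation by parts.

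We prove both bounds from one short lemma (Section~\ref{sec-alg-ana}). Two choices account for the saving.
\begin{enumerate}
\item \emph{We estimate differences instead of means.} ELIM depends only on differences of empirical means, and we need only the upper tail of the difference between an arm and the best arm. The same inequality says both that the best arm stays and that bad arms leave. No confidence interval for a mean is needed.
\item \emph{We add up the regret over time instead of over arms.} Every surviving arm has been observed in every round, so all deadlines refer to one clock. The order in which the suboptimal arms are played is then irrelevant, and the integer program and the exchanges disappear. Letting the clock run continuously also avoids rounding and summation by parts.
\end{enumerate}
For completeness we also prove the other results of~\cite{ZC19}: the bound for an unknown horizon, the bound in terms of the smallest gap, and the lower bound (Section~\ref{sec-low}).

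\subsection{Related Work}

\textbf{Elimination and side observations:}
Successive elimination was analyzed by Even-Dar, Mannor and Mansour~\cite{EMM06}. The usual proof, found in the textbook~\cite{Sli19}, puts a two-sided confidence interval around every mean and chains these intervals. Working with differences from the best arm is also an old idea, going back at least to Paulson's selection procedure~\cite{Pau64}. One-sided feedback was studied in the adversarial setting in~\cite{CGGG17}. Elimination under general feedback graphs is treated in~\cite{CHK16,LTW20}, and Han, Zhou and Weissman~\cite{HZW20} play the smallest surviving action in a contextual setting. The textbook method already gives a short proof of the distribution independent bound, and there our gain is limited to the first item above. The larger gain is in the distribution dependent bound, for whose exact form we know no earlier proof besides that of~\cite{ZC19}.

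\textbf{Sums over sorted gaps:}
The idea of cutting the range of a counter at thresholds determined by the sorted gaps comes from combinatorial bandits; see Chen, Wang, Yuan and Wang~\cite{CWYW16}, Kveton et al.~\cite{KWAEE14} and Perrault et al.~\cite{PBPV20}. We borrow this idea, with time itself as the counter, and we measure the length of each piece instead of counting the integers in it. The sum in Theorem~\ref{dep} already appears in~\cite{KWAEE14}, as does its estimate by the smallest gap that we recover in Corollary~\ref{cor}.

\textbf{Lower bounds:}
The $\Omega(\sqrt{T\log K})$ bound for stochastic full information also follows from a result of Mourtada and Ga\"iffas~\cite{MG19}. We use the hard instances of~\cite{ZC19}. Our computation is a direct form of the $\chi^2$ variant of Fano's method, for which see Guntuboyina~\cite{Gun11}. Gerchinovitz, M\'enard and Stoltz~\cite{GMS20} extend such inequalities from events to random variables and apply them to regret.

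\section{Model}\label{sec-model}

We keep the model and notation of~\cite{ZC19}, and write $[K]=\{1,\dots,K\}$.

\begin{definition}[One-sided full-information bandit]
The reward vectors $X^{(1)},X^{(2)},\dots$ are independent samples from an unknown distribution on $[0,1]^K$, whose coordinates may be correlated. In round $t$ the player uses her past observations to pick $I_t\in[K]$. She earns $X^{(t)}_{I_t}$ and sees $X^{(t)}_i$ for every $i\ge I_t$.
\end{definition}

Let $\mu_i=\E[X^{(t)}_i]$, let $i^*$ be the first arm with the largest mean, and let $\Delta_i=\mu_{i^*}-\mu_i\in[0,1]$ be the \emph{gap} of arm $i$.

\begin{definition}[Regret]
The (pseudo-)regret over $T$ rounds is
\[
R(T)=\E\Big[\sum_{t=1}^T\big(X^{(t)}_{i^*}-X^{(t)}_{I_t}\big)\Big]=\E\Big[\sum_{t=1}^T\Delta_{I_t}\Big].
\]
\end{definition}

The two expressions agree because $I_t$ is independent of $X^{(t)}$. We define $\hat\mu_{i,t}=\frac1t\sum_{s=1}^tX^{(s)}_i$ for every arm $i$, whether or not the player has seen these rewards.

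\section{Algorithm and Regret Analysis}\label{sec-alg-ana}

\subsection{Elimination Based Algorithm}

Algorithm~\ref{alg-elim} is ELIM. Throughout, we write
\[
C=8\ln(KT^2),\qquad \rho_t=\sqrt{\frac{\ln(KT^2)}{2(t-1)}}=\frac14\sqrt{\frac{C}{t-1}}\quad(t\ge2).
\]

\begin{algorithm}[ht]
\caption{ELIM with time horizon $T$ (Zhao and Chen~\cite{ZC19})}\label{alg-elim}
\begin{algorithmic}[1]
\State Set $S_1\gets[K]$ and play $I_1=1$.
\For{$t=2,\dots,T$}
\State $S_t\gets\{i\in S_{t-1}:\ \hat\mu_{j,t-1}-\hat\mu_{i,t-1}\le2\rho_t\text{ for all }j\in S_{t-1}\}$.
\State Play $I_t=\min S_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The sets $S_t$ are nested, and they are nonempty because an empirical leader always passes the test. Playing $\min S_t$ reveals the rewards of all of $S_t$, so the player knows every average that the test uses.

The next two theorems are Theorems~1 and~2 of~\cite{ZC19}, each with its additive constant lowered by one.

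\begin{theorem}[Distribution independent regret bound]\label{indep}
ELIM satisfies
\[
R(T)\le4\sqrt{2T\ln(KT^2)}+2.
\]
\end{theorem}

\begin{theorem}[Distribution dependent regret bound]\label{dep}
Write the gaps $\Delta_1,\dots,\Delta_{i^*}$ in sorted order as $\Delta_{(1)}\ge\dots\ge\Delta_{(i^*)}=0$. If $i^*\ge2$, then ELIM satisfies
\begin{equation}\label{eq-dep}
R(T)\le\Delta_{(1)}+\frac{C}{\Delta_{(1)}}+C\sum_{k=2}^{i^*-1}\Big(\frac1{\Delta_{(k)}^2}-\frac1{\Delta_{(k-1)}^2}\Big)\Delta_{(k)}+1.
\end{equation}
If $i^*=1$, then $R(T)\le1$.
\end{theorem}

\begin{remark}
The best arm need not be unique. Taking $i^*$ to be the first best arm is the only choice that makes all denominators in~\eqref{eq-dep} nonzero.
\end{remark}

An unknown horizon is handled by the doubling trick, as in Theorem~3 of~\cite{ZC19}.

\begin{theorem}\label{doubling}
Running ELIM afresh with horizons $1,2,4,\dots$ in turn gives $R(T)\le20\sqrt{T\ln(KT^2)}+2\log_2T+2$ for every $T\ge1$.
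\end{theorem}

\subsection{Proof of Theorem~\ref{indep}}

We use Hoeffding's inequality~\cite{Hoe63} in the following form: if $\bar Y$ is the average of $n$ independent random variables with values in $[-1,1]$, then $\Pr\{\bar Y>\E[\bar Y]+r\}\le e^{-nr^2/2}$ for all $r\ge0$.

\begin{lemma}\label{key}
Let $\cG$ be the event that
\[
I_t\le i^*\quad\text{and}\quad(t-1)\Delta_{I_t}^2\le C\qquad\text{for all }t\le T.
\]
Then $\Pr\{\cG\}\ge1-1/T$.
\end{lemma}

\begin{proof}
For a fixed arm $i$, the differences $X^{(s)}_i-X^{(s)}_{i^*}$ are independent, lie in $[-1,1]$ and have mean $-\Delta_i$. So the inequality
\begin{equation}\label{eq-key}
\hat\mu_{i,t-1}-\hat\mu_{i^*,t-1}\le2\rho_t-\Delta_i
\end{equation}
fails with probability at most $e^{-2(t-1)\rho_t^2}=1/(KT^2)$. With probability at least $1-1/T$ it therefore holds for all $i\in[K]$ and $2\le t\le T$. Suppose that it does.

The right side of~\eqref{eq-key} is at most $2\rho_t$, so $i^*$ passes every test, and hence $I_t\le i^*$. For $i=I_t$ the left side is at least $-2\rho_t$, because $I_t$ has passed the test against $i^*$. Hence $\Delta_{I_t}\le4\rho_t=\sqrt{C/(t-1)}$. For $t=1$ both claims are trivial.\qed
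\end{proof}

Since $\sum_t\Delta_{I_t}\le T$, the complement of $\cG$ contributes at most $1$ to $R(T)$. On $\cG$,
\[
\sum_{t=1}^T\Delta_{I_t}\le1+\sum_{n=1}^{T-1}\sqrt{C/n}\le1+2\sqrt{CT}=1+4\sqrt{2T\ln(KT^2)}.
\]
This proves Theorem~\ref{indep}.\qed

\medskip
For Theorem~\ref{doubling}, add this bound over the horizons $2^j\le T$; cutting the last run short cannot increase its regret. There are at most $\log_2T+1$ runs, $\sum_{2^j\le T}2^{j/2}\le(2+\sqrt2)\sqrt T$, and $4\sqrt2\,(2+\sqrt2)<20$.\qed

\subsection{Proof of Theorem~\ref{dep}}

Define the \emph{deadlines} $\tau_0\le\tau_1\le\dots\le\tau_{i^*-1}$ by $\tau_0=0$ and $\tau_k=1+C/\Delta_{(k)}^2$. On $\cG$, only the gaps $\Delta_{(1)},\dots,\Delta_{(i^*)}$ are incurred, and a positive gap $\Delta_{(j)}$ is incurred only in rounds $t\le\tau_j$. So for $1\le k\le i^*$, every round $t>\tau_{k-1}$ has $\Delta_{I_t}\le\Delta_{(k)}$.

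Let $g(u)=\Delta_{I_{\lceil u\rceil}}$ for real $u\in(0,T]$, and $g(u)=0$ for $u>T$. Since $\lceil u\rceil\ge u$, we have $g(u)\le\Delta_{(k)}$ whenever $u>\tau_{k-1}$. In particular $g$ vanishes beyond $\tau_{i^*-1}$. Thus, on $\cG$,
\[
\sum_{t=1}^T\Delta_{I_t}=\int_0^\infty g(u)\,du\le\sum_{k=1}^{i^*-1}(\tau_k-\tau_{k-1})\,\Delta_{(k)}.
\]
The term $k=1$ is $\Delta_{(1)}+C/\Delta_{(1)}$, and the others are exactly the terms of the sum in~\eqref{eq-dep}; if $i^*=1$ there are no terms. Adding $1$ for the complement of $\cG$ proves Theorem~\ref{dep}.\qed

\medskip
The lemma also gives the following bound, which contains Corollary~1 of~\cite{ZC19}.

\begin{corollary}\label{cor}
If $i^*\ge2$ and $\delta=\Delta_{(i^*-1)}$, then ELIM satisfies
\[
R(T)\le\Delta_{(1)}+\min\Big\{\frac{C\Delta_{(1)}}{\delta^2},\ \frac{2C}{\delta}\Big\}+1.
\]
\end{corollary}

\begin{proof}
On $\cG$, round $1$ costs at most $\Delta_{(1)}$. For $n\ge1$, round $n+1$ costs at most $\min\{\Delta_{(1)},\sqrt{C/n}\}$, and it costs nothing if $n>C/\delta^2$. Sum over $n$, and add $1$ for the complement of $\cG$.\qed
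\end{proof}

\section{Lower Bound}\label{sec-low}

Theorem~4 of~\cite{ZC19} gives a lower bound of $\Omega(\sqrt{T\log K})$ when $K$ is large and $T$ exceeds a constant multiple of $\ln K$. Its proof uses a reverse Chernoff bound, a reduction to predicting the best arm, and the optimality of Follow-the-Leader for that task. The next statement implies that theorem and needs none of these steps.

\begin{theorem}[Regret lower bound]\label{lower}
Let $K\ge2$ and $T\ge1$. For every algorithm, even a randomized one that sees all $K$ rewards after each round, there is an instance with independent Bernoulli arms on which
\[
R(T)\ge\tfrac1{18}\min\{T,\sqrt{T\ln K}\}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=\min\{1,\sqrt{\ln K/(2T)}\}$. In instance $\cI_0$ all arms are fair coins. Instance $\cI_j$, for $j\in[K]$, differs only in that arm $j$ has mean $(1+\varepsilon)/2$. Write $\E_j$ for expectation under $\cI_j$. A run is determined by the rewards and the algorithm's random seed, and their joint law under $\cI_j$ has density
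\[
L_j=\prod_{t=1}^T\big(1+\varepsilon(2X^{(t)}_j-1)\big)
\]
with respect to their law under $\cI_0$. By independence, $\E_0[L_j^2]=(1+\varepsilon^2)^T\le\sqrt K$.

Let $N_j$ be the number of plays of arm $j$, so that $\sum_jN_j=T$. Using Jensen's inequality in the third step,
\[
\sum_{j=1}^K\E_j[N_j]=\E_0\Big[\sum_{j=1}^KN_jL_j\Big]\le T\,\E_0\big[\max_jL_j\big]\le T\Big(\sum_{j=1}^K\E_0[L_j^2]\Big)^{1/2}\le TK^{3/4}.
\]
So some $j$ has $\E_j[N_j]\le TK^{-1/4}$. On $\cI_j$ each play of another arm costs $\varepsilon/2$, and therefore
\[
R(T)\ge\frac{\varepsilon T}{2}\big(1-K^{-1/4}\big)\ge\frac{1-2^{-1/4}}{2\sqrt2}\min\{T,\sqrt{T\ln K}\}.
\]
The last constant is larger than $1/18$.\qed
\end{proof}

\section{Conclusion and Further Work}

Both regret bounds of Zhao and Chen follow from inequality~\eqref{eq-key}. It bounds the cost of a round in terms of the time alone, and the two theorems are two ways of adding up these costs.

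The argument depends on all surviving arms having the same number of observations. The algorithm UCB-N, which performed best in the experiments of~\cite{ZC19}, compares arms with different numbers of observations. The question raised there about its regret is therefore not addressed by our proof.

\end{document}
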